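# THE OPTIMAL SCALING IN POLE ASSIGNMENT BOUNDS FOR GMRES: TOEPLITZ SYSTEMS WITH A GAUSSIAN RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Huhtanen bounded the GMRES residuals for $Ax=b$ by using the eigenvalues of a feedback perturbation $A+bv^*=X\Lambda X^{-1}$, with the scaling factor $\kappa(X)$. We ask how small this factor can be made when $b$ is a standard Gaussian vector and $A$ is the $n\times n$ Toeplitz matrix of a fixed Laurent polynomial. If the symbol winds around some point, the factor is at least of order $\sqrt n$ in probability, even when $o(n/\log n)$ Krylov vectors are fed back. If it winds twice, the factor is exponentially large. For Hessenberg matrices whose symbol is univalent outside a circle of radius less than one, we solve the minimization problem asymptotically. In particular, for a Jordan block*

$$\frac1{\sqrt n}\inf_v\kappa(X)\longrightarrow \sup_{\|h\|_{H^2}=1}\ \sum_{f(\lambda)=0,\ |\lambda|<1}\frac{|h(\lambda)|^2}{|f'(\lambda)|}$$

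*in probability, where $f(z)=\sum_{k\ge0} b_kz^k$. An explicit $v$ with one nonzero entry attains the limit.*

**AMS subject classifications:** 65F10, 15B05, 30C15, 93B55.

**Keywords:** GMRES, pole assignment problem, Toeplitz matrix, Gaussian analytic function, Carleson measure.

## 1 Introduction

Consider solving a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\tag{1}$$

by GMRES [14] from the zero initial guess, and let $r_j$ be the residual after $j$ steps. For a compact set $S$, let $E_j(S)$ be the minimum of $\max_S|q|$ over polynomials with $\deg q\le j$ and $q(0)=1$. Huhtanen [7] observed that the classical eigenvalue bound can be applied to any invertible and diagonalizable matrix

$$M=A+\sum_{k=0}^pA^kbv_k^*=X\Lambda X^{-1}\tag{2}$$

in place of $A$. With $\kappa(X)=\|X\|\|X^{-1}\|$, and with $\Lambda$ also denoting the spectrum, he obtained

$$\|r_{j+p-1}\|\le\kappa(X)E_j(\Lambda)\|b\|\tag{3}$$

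for $p\ge1$ and $v_0=0$. For the simple feedback $M=A+bv^*$, the same product bounds $\|r_j\|$ up to a factor that approaches $|1+v^*A^{-1}b|$ as $j$ grows. Choosing the best $M$ is a robust pole assignment problem, and it was left unsolved in [7].

The model problem of [7] is a Jordan block. If $b$ is the first standard basis vector, feedback makes the matrix normal. For random $b$ and $n=25$, twenty random trials gave a smallest $\kappa(X)$ of about 19, which was offered as an indication of what a good $v$ achieves. In this paper we ask what becomes of this number when $v$ is optimal and $n$ grows. We take the entries of $b$ to be independent standard Gaussians, real or complex.

For the Jordan block the answer is

$$\inf_v\kappa(X)\sim\Theta\sqrt n\quad\text{in probability},\tag{4}$$

where $\Theta$ is the supremum in the abstract. Thus $\Theta$ is the Carleson embedding constant of the zeros of a Gaussian power series $f$, weighted by $1/|f'|$. The reason is that the zeros of $f$ are almost uncontrollable. Every reasonably conditioned matrix (2) must have eigenvalues there, and those eigenvalues are ill conditioned. Taking $p=o(n/\log n)$ does not even improve the constant.

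The lower bound of order $\sqrt n$ holds for every banded Toeplitz matrix whose symbol has a nonzero winding number about some point, see Theorem 4. The exact limit extends to Hessenberg matrices with a univalent symbol, see Theorem 6. Up to scaling and reversal of the coordinates, these include all nonnormal tridiagonal Toeplitz matrices. For this class we also minimize the whole product $\kappa(X)E_j(\Lambda)$ asymptotically, for $p=0$ and $j\le n^{1/4}$, see Theorem 7.

Robust pole assignment was studied by Kautsky, Nichols and Van Dooren [8]. The closest work on our problem is by Mehrmann and Xu [10], who let the poles vary and derived formulas and bounds for the conditioning. As noted in [7], those bounds say little for defective or very nonnormal $A$. Polynomial upper bounds for $\kappa(X)$ are now known after a small dense, sparse or deterministic perturbation of any matrix [1, 15, 4], but these perturbations are not of the form (2). We know of no earlier asymptotic evaluation of the optimum for random $b$.

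We use the decaying pseudo-eigenvectors of Reichel and Trefethen [12]. That outlying eigenvalues of perturbed Jordan and Toeplitz matrices approach zeros of analytic functions is known from Davies and Hager [5] and from Basak and Zeitouni [2]. Here the zeros are forced on all admissible perturbations at once.

Section 2 contains the lower bounds. In Section 3 we construct an asymptotically optimal feedback, and in Section 4 we return to the error bounds.

## 2 Lower bounds for the scaling factor

Fix $a(\zeta)=\sum_{k=-m}^ma_k\zeta^k$ with $m\ge1$, and let $A=[a_{i-k}]_{i,k=0}^{n-1}$. Denote by $\mathbb T$ the unit circle, by $\Gamma$ the curve $a(\mathbb T)$, and by $w(z)$ its winding number about $z\notin\Gamma$. We assume that $w\ge1$ somewhere. Reversing the coordinates changes the sign of $w$ and preserves the distribution of $b$, so our results transfer, in distribution, to negative winding numbers.

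Let $b_0,b_1,\dots$ be independent standard Gaussians, all real or all complex, and let $b=(b_0,\dots,b_{n-1})^T$. Throughout, $p=p_n=o(n/\log n)$. We write $\kappa_p$ for the infimum of $\kappa(X)$ over all matrices (2), invertible or not, and all their diagonalizations.

We identify $u\in\mathbb C^n$ with $\sum u_i\zeta^i\in L^2(\mathbb T)$, where $\mathbb T$ carries normalized arc length. Put $d=m(p+1)+\lceil\sqrt n\rceil$, and let $\Pi$ be the orthogonal projector onto the span of $\zeta^i$, $2d\le i<n-2d$. The letters $c$ and $C$ denote positive constants independent of $n$.

**Lemma 1** *Almost surely, $\max_{\mathbb T}|b|=O(\sqrt{n\log n})$ and*

$$\langle\phi b,\psi b\rangle=n\langle\phi,\psi\rangle+o(n),\qquad\|(I-\Pi)(\phi b)\|=o(\sqrt n),\tag{5}$$

*uniformly over trigonometric polynomials $\phi,\psi$ of degree at most $2d$ and norm at most 1.*

Proof. We have $\langle\phi b,\psi b\rangle=n\int\phi\bar\psi W$, where

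$$W(\zeta)=\frac1n\sum_{|i-k|\le4d}b_i\bar b_k\zeta^{i-k}.$$

For fixed $\zeta\in\mathbb T$ this is a Hermitian form $b^*Qb$ with $\operatorname{tr}Q=1$. Both $\|Q\|_F^2$ and $\|Q\|$ are at most $(8d+1)/n=o(1/\log n)$. The Hanson–Wright inequality [13] states that

$$\mathbb P(|b^*Qb-\operatorname{tr}Q|>t)\le2\exp\bigl(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\bigr).$$

By Bernstein's inequality, a trigonometric polynomial of degree at most $n$ is bounded by twice its maximum over $Cn$ equispaced points. A union bound and the Borel–Cantelli lemma give $\max_{\mathbb T}|W-1|\to0$.

The same grid and the Gaussian tail bound give the estimate for $\max_{\mathbb T}|b|$. They also give $\max_{\mathbb T}|\tilde b|=O(\sqrt{d\log n})=o(\sqrt n)$, where $\tilde b$ retains only the first and last $4d$ entries of $b$. Finally, $(I-\Pi)(\phi b)=(I-\Pi)(\phi\tilde b)$. $\square$

Let $\deg q\le p$. The entries of $q(A)b$ with $mp\le i<n-mp$ are the corresponding Fourier coefficients of $(q\circ a)b$. Hence, for large $n$,

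$$\|q\circ a\|\le2n^{-1/2}\|q(A)b\|.\tag{6}$$

Moreover, the coefficients of $q$ are at most $C^{p+1}\|q\circ a\|$ in modulus. Indeed, such a bound holds for $q\circ a$ on a large fixed circle, whose image under $a$ surrounds the unit disc.

Suppose $w=w(z)\ge1$. Then $\zeta^m(a(\zeta)-z)$ has $m+w$ zeros in the open unit disc. Let $\pi_z$ be the monic polynomial with these zeros, and define

$$\frac{\zeta^{m+w-1}}{\pi_z(\zeta)}=\sum_{k\ge0}F_k(z)\zeta^{-k-1},\qquad f(z)=\sum_{k\ge0}b_kF_k(z).\tag{7}$$

Then $F_0=1$, each $F_k$ is analytic, and $f$ is almost surely analytic. Multiplying the first series by $a-z$ gives a polynomial in $\zeta$. Therefore the sequence $y=F(z)=(F_k(z))_{k\ge0}$ satisfies

$$\sum_{i\ge0}y_ia_{i-k}=zy_k,\qquad|y_k|\le Cr^k\qquad(k\ge0),\tag{8}$$

with $r<1$, locally uniformly in $z$. If $w\ge2$, then so does $(0,F_0(z),F_1(z),\dots)$.

In products with matrices and vectors of order $n$, sequences are truncated to $n$ entries. If (8) holds, then $y^T(A-z)=O(r^n)$, and so $y^TA^k-z^ky^T=O(C^kr^n)$. Since $C^p=e^{o(n)}$, we obtain almost surely

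$$y^Tq(A)b=q(z)\sum_{k\ge0}y_kb_k+O(e^{-3cn})\|q\circ a\|\qquad(\deg q\le p),\tag{9}$$

for any fixed $c>0$ with $e^{-3c}>r$. This gives a quantitative form of the fact that feedback cannot move an uncontrollable eigenvalue.

**Lemma 2** *Almost surely the following holds for large $n$. Let $y$ satisfy (8) with $z=\lambda$, and assume $\sum_{k\ge0}y_kb_k=0$. For any matrix (2), the spectral projector $P_\lambda$ for its eigenvalues within $e^{-cn}$ of $\lambda$ satisfies*

$$\|y^T(I-P_\lambda)\|\le\kappa(X)e^{-cn},\qquad\|(M-\lambda)P_\lambda\|\le\kappa(X)e^{-cn}.$$

*This is uniform for bounded $\lambda$ and fixed $C,r$ in (8).*

Proof. Let $Mx=\mu x$ with $\|x\|=1$. Then $(A-\mu)x=q(A)b$ with $\deg q\le p$, and $\|q\circ a\|\le C(1+|\mu|)$ by (6). Multiplying by $y^T$ and using (9) gives

$$(\lambda-\mu)y^Tx=O(e^{-3cn})(1+|\mu|).$$

Thus $y^Tx=O(e^{-2cn})$ if $|\mu-\lambda|>e^{-cn}$. The matrix $I-P_\lambda$ is a sum of at most $n$ terms $xl^T$ with such $x$ and with $\|l\|\le\kappa(X)$. This proves the first inequality. The second follows from the diagonalization. $\square$

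If $\max w=1$, we put $\Omega=\{z:w(z)=1\}$. Lemma 2 then applies at every zero of $f$.

**Lemma 3** *Assume $\max w=1$. Almost surely $f$ has a zero in $\Omega$, and all its zeros are simple.*

Proof. The function $f-b_0$ is independent of $b_0$ and has countably many critical values. Almost surely $-b_0$ is not among them, which proves simplicity.

Next, $\|F(z)\|_{\ell^2}=\|1/\pi_z\|\to\infty$ as $z\to\partial\Omega$. Otherwise there are $z_i\to z_*\in\Gamma$ with $\pi_{z_i}\to\pi_*$ and, by Fatou's lemma, $1/\pi_*\in L^2(\mathbb T)$. Then $\zeta^m(a-z_*)$ has $m+1$ zeros in the open disc and a further zero $\zeta_*\in\mathbb T$. For $t<1$ close to 1, points off $\Gamma$ near $a(t\zeta_*)$ then have $w\ge2$, a contradiction.

Exhaust a component of $\Omega$ by smooth domains $\Omega_l$ containing a fixed point $z_0$, and let $\nu_l$ be their harmonic measures at $z_0$. If $f$ has no zeros, then subharmonicity gives

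$$0<|f(z_0)|^{-1/2}\le\int|f|^{-1/2}\,d\nu_l .$$

The expectation of the right-hand side is at most $C\max_{\partial\Omega_l}\|F\|_{\ell^2}^{-1/2}$, which tends to zero. Hence this event has probability zero. $\square$

**Theorem 4** *Let $p=o(n/\log n)$. The following hold almost surely.*

*(i) If $w\ge2$ somewhere, then $\kappa_p\ge e^{cn}$ for large $n$, where $c>0$ depends only on $a$.*

*(ii) Assume $\max w=1$. Let $h$ be a finitely supported unit sequence and $\psi$ a trigonometric polynomial of norm 1. Unless $p=0$ for all $n$, require that $\psi$ be orthogonal to $q\circ a$ for every polynomial $q$. Then*

$$\liminf_{n\to\infty}\frac{\kappa_p}{\sqrt n}\ge\sum_{f(\lambda)=0}\frac{|h^TF(\lambda)|\,|\langle(a-\lambda)^{-1},\psi\rangle|}{|f'(\lambda)|}.\tag{10}$$

*In particular, the lower limit is positive.*

Proof. For (i), fix a closed disc in which $w\ge2$. If $n$ is large, then for every $M$ the disc contains a point $\lambda$ with $P_\lambda=0$. Choose a combination $y$ of $F(\lambda)$ and its shift, with coefficient vector of norm 1, such that $\sum y_kb_k=0$. Then (8) holds uniformly, and $|y_0|+|y_1|$ is bounded below. The claim follows from Lemma 2 after decreasing $c$.

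For (ii), suppose that along a subsequence there are matrices (2) with $\kappa(X)\le K\sqrt n$. Fix a finite set $Z$ of zeros of $f$. For $\lambda\in Z$, apply Lemma 2 with $y=F(\lambda)$ and put $u=P_\lambda h$. Then $\|u\|\le K\sqrt n$, $F(\lambda)^Tu=h^TF(\lambda)+o(1)$, and

$$(A-\lambda)u=q(A)b+s,\tag{11}$$

where $\deg q\le p$ and $s=(M-\lambda)u$ is exponentially small. By (6), $\|q\circ a\|=O(1)$.

Multiply (11) by $F(z)^T$. By (9), the analytic function $(z-\lambda)F(z)^Tu-q(z)f(z)$ tends to zero uniformly near $\lambda$. So does its derivative at $\lambda$, whence

$$q(\lambda)=\frac{h^TF(\lambda)}{f'(\lambda)}+o(1).\tag{12}$$

Next we solve (11) away from the ends of the index range. The Fourier coefficients of $(a-\lambda)u-(q\circ a)b$ with $d\le i<n-d$ are those of $s$. Let $\sigma$ be the Fourier series of $(a-\lambda)^{-1}$ truncated to degree $d$, so that $\sigma(a-\lambda)=1+O(e^{-c\sqrt n})$ on $\mathbb T$. Multiplying by $\sigma$ and applying $\Pi$ gives

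$$\Pi u=\Pi(\phi b)+o(1),\qquad\phi=\sigma\cdot(q\circ a).$$

The degree of $\phi$ is at most $2d$, so Lemma 1 yields

$$\frac1n\langle\Pi u,\psi b\rangle=\Bigl\langle\frac{q\circ a}{a-\lambda},\psi\Bigr\rangle+o(1)=q(\lambda)\langle(a-\lambda)^{-1},\psi\rangle+o(1).$$

The last step holds because $(q(z)-q(\lambda))/(z-\lambda)$ is a polynomial, and is zero if $p=0$.

Insert (12) and sum over $Z$ with unimodular factors $\epsilon_\lambda$ that make the limiting terms nonnegative. For large $n$ the projectors belong to disjoint groups of eigenvalues, so $\|\sum\epsilon_\lambda P_\lambda\|\le K\sqrt n$. Since $\|\psi b\|\sim\sqrt n$, the part of the sum (10) over $Z$ is at most $K$. This proves (10).

For positivity, take $h=(1,0,0,\dots)$ and $\bar\psi=\zeta a'/\|a'\|$. Then $\langle q\circ a,\psi\rangle$ is a multiple of $\oint_\Gamma q\,dz=0$, whereas $\langle(a-\lambda)^{-1},\psi\rangle=1/\|a'\|$. Now use Lemma 3. $\square$

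EXAMPLE 1. Let $a(\zeta)=3+\zeta/2+\zeta^2$. Almost surely $b$ is cyclic for $A$, so any spectrum can be assigned. Also $\|r_j\|\le2^{-j}\|b\|$, because $\|A-3I\|\le3/2$. Nevertheless $w(3)=2$, and $\kappa_p$ is exponentially large.

## 3 An asymptotically optimal pole assignment

In this section we assume that

$$a(\zeta)=\zeta+a_0+a_{-1}\zeta^{-1}+\dots+a_{-m}\zeta^{-m}\ \text{ is injective on }|\zeta|>r_0,\text{ for some }r_0<1.\tag{13}$$

Then $\Gamma$ is a Jordan curve, $\Omega$ is its interior, and (7) becomes

$$\frac1{a(\zeta)-z}=\sum_{k\ge0}F_k(z)\zeta^{-k-1}.\tag{14}$$

Read as an expansion at infinity, this defines $F_k$ on all of $\mathbb C$ as a monic polynomial of degree $k$.

Fix $r_0<r_1<r_2<1$. In the formula $F_k(z)=\frac1{2\pi i}\oint t^k(a(t)-z)^{-1}dt$, move the contour from a large circle to $|t|=r_1$. This gives

$$a'(\zeta)F_k(a(\zeta))=\zeta^k+\eta_k(\zeta),\qquad|\eta_k(\zeta)|\le Cr_1^k\qquad(|\zeta|\ge r_2).\tag{15}$$

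In this region $|a'|$ is bounded above and below. Put $\varrho(z)=|\zeta|$ if $z=a(\zeta)$ with $|\zeta|\ge r_2$, and $\varrho(z)=r_2$ otherwise. By (15) and the maximum principle, $|F_k(z)|\le C\varrho(z)^k$.

Taking suprema over finitely supported unit sequences $h$, define

$$\Theta=\sup_h\sum_{\lambda\in\Omega,\ f(\lambda)=0}\frac{|h^TF(\lambda)|^2}{|f'(\lambda)|},\qquad\gamma=\sup_h\|a'\cdot h^TF(a)\|.\tag{16}$$

The constant $\gamma$ is deterministic, and it is finite by (15).

Our feedback is $v=n^{-1/4}e$, where $e$ is the last standard basis vector. Let $M=A+bv^*$ and

$$g=\sum_{k=0}^nc_kF_k,\qquad c_k=b_k\ \ (k<n),\qquad c_n=-n^{1/4}.$$

Put $c_k=0$ for $k>n$, and let $H=[c_{i+k+1}]_{i,k=0}^{n-1}$. Then

$$F(z)^T(z-M)=-n^{-1/4}g(z)e^T,\qquad F(z)^THF(z')=\frac{g(z)-g(z')}{z-z'}.\tag{17}$$

The first identity follows from $F(z)^T(z-A)=F_n(z)e^T$, which is (14) multiplied by $a-z$. The second is the classical Bezoutian identity, obtained by multiplying two copies of (14).

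Suppose the zeros $\lambda$ of $g$ are simple. By (17), for any nonzero numbers $\alpha_\lambda$ we obtain a diagonalization of $M$ in which

$$X\text{ has the columns }\alpha_\lambda HF(\lambda),\qquad X^{-1}\text{ has the rows }\frac{F(\lambda)^T}{\alpha_\lambda g'(\lambda)}.\tag{18}$$

We must show that the zeros near $\Gamma$ contribute little to either norm. The two sides of $\Gamma$ are described by

$$G_+(\omega)=a'(\omega)g(a(\omega))=\sum_{k=0}^nc_k\bigl(\omega^k+\eta_k(\omega)\bigr),\qquad G_-(\omega)=\omega^nG_+(1/\omega).$$

For $\delta=2^l/n$, $l=0,1,\dots$, let $R_\delta=\{\omega:\delta\le1/n-\log|\omega|<2\delta\}$. These annuli partition $0<|\omega|\le1$. Write $V(\omega)=(1,\omega,\dots,\omega^{n-1})^T$.

**Lemma 5** *There are $\delta_0$ and $C$, depending only on $a$, with the following property. Let $G$ be $G_+$ or $G_-$, and let $\delta=2^l/n\le\delta_0$. With probability at least $1-C\delta^{1/4}$, we have $|G-\mathbb EG|\le\delta^{-0.51}$ on $R_\delta$, the zeros of $G$ in $R_\delta$ are simple, and*

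$$\Bigl\|\sum_{\omega\in R_\delta,\ G(\omega)=0}\frac{V(\omega)V(\omega)^*}{|G'(\omega)|}\Bigr\|\le C\delta^{1/7}.\tag{19}$$

Proof. Cover $R_\delta$ by $O(1/\delta)$ cells $\{\omega_0e^{\delta u}:|u|\le1/16\}$ with $\omega_0\in R_\delta$, so that each disc of radius $\delta$ meets $O(1)$ cells. For one cell, write $\omega=\omega_0e^{\delta u}$ and $\Phi(u)=\delta^{1/2}G(\omega)$. For $|u|\le1/2$ and $0\le k\le n$,

$$e^{-5k\delta/2}\le|\omega|^k\le e^{1-k\delta/2}.$$

Hence $\Phi(u)$ has bounded variance. Its mean is bounded for $G_+$, because $\delta^{1/2}e^{-n\delta/2}\le n^{-1/2}$. For $G_-$ the mean is a constant plus a bounded function.

Put $T=\delta^{-1/100}$ and $\tau=\delta^{1/3}$. Cauchy's formula on $|u|=1/2$ and Markov's inequality for the 200th moment show that, outside an event of probability $O(\delta^2)$,

$$|\Phi-\mathbb E\Phi|,\ |\Phi'|,\ |\Phi''|\le T\qquad\text{on }|u|\le3/8.\tag{20}$$

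A union bound over the cells proves the first assertion.

Next we exclude zeros with a small derivative, by a small ball argument of the kind used in [9]. Fix $|u|\le1/8$. Up to their means, $\Phi(u)$ and $\Phi'(u)$ equal $b^T\xi_0$ and $b^T\xi_1$. After reordering the coordinates,

$$\xi_i=\delta^{1/2}\bigl((k\delta)^i\omega^k\bigr)_k+O(\delta^{1/2}),\qquad i=0,1,$$

where $k$ runs over $0,\dots,n-1$ or over $1,\dots,n$, and the error is measured in norm. The entries with $1\le k<1/\delta$ show that the Gram matrix of $\xi_0,\xi_1$ is bounded below if $\delta_0$ is small. In the complex case, therefore,

$$\mathbb P\bigl(|\Phi(u)|\le\epsilon_0,\ |\Phi'(u)|\le\epsilon_1\bigr)\le C(\epsilon_0\epsilon_1)^2.\tag{21}$$

In the real case, summation by parts gives $\xi_i^T\xi_{i'}=O(\delta/|\sin\arg\omega|+\delta^{1/2})$. The variance of $\operatorname{Re}b^T\xi$ is $(\|\xi\|^2+\operatorname{Re}\xi^T\xi)/2$. Thus the real $4\times4$ covariance matrix is bounded below, and (21) holds, except in $O(1)$ cells near $\pm1$. In those cells, expand $\xi_0\wedge\xi_1$ into four wedge products of real and imaginary parts. One of them has norm bounded below, which gives (21) with the right-hand side $C\epsilon_0\epsilon_1$.

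Suppose (20) holds and the cell contains a zero $u_0$ with $|\Phi'(u_0)|\le\tau$. Then $|\Phi|\le2T\tau^2$ and $|\Phi'|\le2T\tau$ on the disc $|u-u_0|\le\tau$. Apply Markov's inequality to the area of the subset of $|u|\le1/8$ where these two bounds hold. The probability is $O(\tau^4T^4)$ for an ordinary cell and $O(\tau T^2)$ for an exceptional one. The sum over all cells is $O(\delta^{1/4})$.

Outside these events, every zero in $R_\delta$ has $|G'(\omega)|\ge\tau\delta^{-3/2}=\delta^{-7/6}$. If a cell contains a zero $u_0$, then $|\Phi(u)/(u-u_0)|$ is at most $T$ on $|u-u_0|\le1/4$ and at least $\tau$ at $u_0$. By Jensen's formula, the cell contains $O(\log(1/\delta))$ zeros.

The norm in (19) is the spectral radius of $[V(\omega)^*V(\omega')/|G'(\omega')|]_{\omega,\omega'}$. Since $|V(\omega)^*V(\omega')|\le C/(\delta+|\omega-\omega'|)$, each absolute row sum of this matrix is at most

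$$C\delta^{7/6}\log(1/\delta)\sum_{1\le i\le C/\delta}\frac1{i\delta}\le C\delta^{1/7}.\qquad\square$$

**Theorem 6** *Assume (13). Then $0<\Theta<\infty$ almost surely, and*

$$\frac{\kappa_0}{\sqrt n}\longrightarrow\Theta\quad\text{in probability}.$$

*The feedback $v=n^{-1/4}e$ attains this limit, and with probability tending to one all its eigenvalues satisfy $\varrho(\lambda)\le\exp(2n^{-1/3})$. For every $p=o(n/\log n)$, almost surely $\liminf\kappa_p/\sqrt n\ge\Theta/\gamma$.*

Proof. Lemma 3 gives $\Theta>0$. The lower bounds follow from (10). For $p=0$, take $\bar\psi=\sum h_k\zeta^{k+1}$, so that $\langle(a-\lambda)^{-1},\psi\rangle=h^TF(\lambda)$ by (14). For general $p$, normalize $\bar\psi=\zeta a'\cdot h^TF(a)$, which has norm at most $\gamma$. Cauchy's formula on $\Gamma$ gives the required orthogonality and, before normalization, the same value $h^TF(\lambda)$.

For the upper bound we use (18). For the zeros of $g$ in $\overline\Omega$, choose $\alpha_\lambda=|g'(\lambda)|^{-1/2}$ and form the $n\times n$ matrix

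$$S_n=\sum_{\lambda\in\overline\Omega,\ g(\lambda)=0}\frac{F(\lambda)F(\lambda)^*}{|g'(\lambda)|}.$$

We set $\|S_n\|=\infty$ if one of these zeros is multiple. The corresponding blocks of $X^{-1}$ and $X$ have squared norms $\|S_n\|$ and $\|HS_nH^*\|$.

*The norm of $S_n$.* For $2/n\le\epsilon\le\delta_0$, write $S_n=S'+S''$, where $S''$ collects the zeros with $\varrho(\lambda)\ge e^{-\epsilon/2}$. At such a zero $\lambda=a(\omega)$, we have $G_+'(\omega)=a'(\omega)^2g'(\lambda)$ and $a'(\omega)F(\lambda)=V(\omega)+O(1)$. The $O(1)$ terms are also controlled by (19), because the first diagonal entry of the matrix there is $\sum1/|G'(\omega)|$. Summing over $\delta\le\epsilon$ gives

$$\mathbb P\bigl(\|S''\|\le C\epsilon^{1/7}\bigr)\ge1-C\epsilon^{1/4}.\tag{22}$$

Almost surely $g\to f$ locally uniformly in $\Omega$. Fix $\epsilon$, and let $\Theta_\epsilon\le\Theta$ be obtained by restricting the sum in (16) to the finitely many zeros with $\varrho\le e^{-\epsilon/2}$. Hurwitz's theorem and Lemma 3 give

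$$\limsup\|S'\|\le\Theta_\epsilon<\infty,\qquad\Theta\le\liminf\|S_n\|.$$

The event in (22) occurs for infinitely many $n$ with probability at least $1-C\epsilon^{1/4}$. Letting $\epsilon\to0$, we conclude that $\Theta<\infty$ almost surely. The same estimates show that $\|S_n\|\to\Theta$ in probability.

*The norm of $HS_nH^*$.* From here on, estimates hold with probability tending to one. The entries of $Hu$ are Fourier coefficients of $(b+c_n\zeta^n)\sum_ku_k\zeta^{-k-1}$. Let $Q$ project onto the first $\lceil\sqrt n\rceil$ coordinates. Lemma 1 gives

$$\|H\|\le N:=\max_{\mathbb T}|b+c_n\zeta^n|=O(\sqrt{n\log n}),\qquad\|HQ\|\le(1+o(1))\sqrt n.$$

Now take $\epsilon=n^{-1/3}$. By (22), $\|HS''H^*\|\le CN^2n^{-1/21}=o(n)$. The zeros in $S'$ satisfy $\|(I-Q)F(\lambda)\|^2\le Cn\exp(-n^{1/6})$. Their weights $1/|g'(\lambda)|$ sum to at most $\|S_n\|$, because $F_0=1$. Consequently,

$$\|HS_nH^*\|\le(1+o(1))\,n\|S_n\|+o(n).$$

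*The zeros outside $\overline\Omega$.* These are the points $\lambda=a(\zeta)$ with $\zeta=1/\omega$, $|\omega|<1$ and $G_-(\omega)=0$. Take $\delta=2^l/n\in[n^{-1/3},2n^{-1/3})$. The function $G_-$ is a polynomial. By Lemma 5 and the maximum principle, $|G_--\mathbb EG_-|\le n^{0.17}$ on $R_\delta$ and in the disc it surrounds. There $\mathbb EG_-=-n^{1/4}(1+o(1))$.

Hence all these zeros lie in annuli with parameter smaller than $\delta$. This proves the bound on $\varrho(\lambda)$. By Lemma 5 the zeros are simple, and

$$\Bigl\|\sum_\omega\frac{V(\omega)V(\omega)^*}{|G_-'(\omega)|}\Bigr\|\le Cn^{-1/21}.\tag{23}$$

For them we choose $\alpha_\lambda=|G_-'(\omega)|^{-1/2}$. We have $G_-'(\omega)=-\omega^{n-2}a'(\zeta)^2g'(\lambda)$. By (15), the row in (18) is therefore a bounded multiple of $\alpha_\lambda\bigl((\omega^{n-k})_k+O(1)\bigr)$. By (23), these rows form a block of norm $O(n^{-1/42})$.

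For the columns, put $\eta=(\eta_k(\zeta))_{k<n}$ and $\theta=\sum_{k\le n}c_k\eta_k(\zeta)$, so that $\|\eta\|\le C$ and $|\theta|\le CN$. The equation $G_+(\zeta)=0$ gives

$$\sum_{k>i}c_k\zeta^{k-i-1}=-\omega^{i+1}\theta-\sum_{k\le i}c_k\omega^{i+1-k}.$$

Combining this with (15), we obtain

$$a'(\zeta)HF(\lambda)=H\eta-\omega(\theta I+L)V(\omega),$$

where $L=[c_{i-k}]$ is lower triangular and $\|L\|\le N$. By (23), these columns form a block of norm $O(Nn^{-1/42})=o(\sqrt n)$.

Altogether, all zeros of $g$ are simple, $\|X\|^2\le n(\Theta+o(1))$ and $\|X^{-1}\|^2\le\Theta+o(1)$. $\square$

EXAMPLE 2. The model problem of [7] has $a(\zeta)=2+\zeta$. Here $F_k(z)=(z-2)^k$, so after a translation $\Theta$ is the constant in the abstract. Since $\gamma=1$ and $\kappa_p\le\kappa_0$, we get $\kappa_p/\sqrt n\to\Theta$ in probability for every $p=o(n/\log n)$.

For complex $b$, the zeros of $\sum b_kz^k$ form the determinantal process of Peres and Virág [11]. Taking $h=1$ and using the Kac–Rice formula (see [6]) gives

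$$\mathbb E\,\Theta\ge\int_{|z|<1}\frac{1-|z|^2}{\pi}\cdot\frac{\sqrt\pi}{2(1-|z|^2)^{3/2}}\,dx\,dy=\sqrt\pi .$$

The perfect scaling $\kappa_0=1$ for the first standard basis vector does not survive noise. Add to that vector any fixed nonzero multiple of a standard Gaussian vector. Rescaling $b$ leaves the family (2) unchanged, so this amounts to shifting $b_0$. The shift is an absolutely continuous change of measure, and hence (4) remains valid with a positive limit.

EXAMPLE 3. Let $a(\zeta)=\zeta+a_0+\rho/\zeta$ with $|\rho|<1$, as in discretizations of convection–diffusion equations with a fixed mesh Péclet number. Then (13) holds, and $a'(\zeta)F_k(a(\zeta))=\zeta^k-\rho^{k+1}\zeta^{-k-2}$. Hence $\gamma=(1+|\rho|^2)^{1/2}$. Feeding back $o(n/\log n)$ Krylov vectors instead of one gains asymptotically less than a factor $\sqrt2$.

## 4 Consequences for the error bounds

A larger $\kappa(X)$ might be worth accepting in exchange for a more favorable spectrum. Let $\beta_{p,j}$ be the infimum of $\kappa(X)E_j(\Lambda)$ over all matrices (2) and their diagonalizations. We apply the rank count behind Theorem 8 of [7] to a high power of the optimal polynomial.

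**Theorem 7** *Let $1\le j=j_n\le n^{1/4}$ and $jp=o(n/\log n)$. If $w\ge1$ somewhere, then almost surely*

$$\liminf_{n\to\infty}\frac{\beta_{p,j}}{\sqrt n\,E_j(\Gamma)}\ge\liminf_{n\to\infty}\frac{\kappa_p}{\sqrt n}>0 .$$

*If (13) holds, then $\beta_{0,j}/(\sqrt n\,E_j(\Gamma))\to\Theta$ in probability, and $v=n^{-1/4}e$ attains this limit.*

Proof. Choose integers $k=k_n$ such that $k/\log n\to\infty$ and $l=jk$ satisfies $l(p+l)=o(n)$. Given $M$, let $q$ be the $k$th power of a polynomial attaining $E_j(\Lambda)$. The range of $q(M)-q(A)$ lies in the span of $b,Ab,\dots,A^{p+l-1}b$.

The matrix $q(A)$ has $\lfloor n/(2ml+1)\rfloor$ columns that are shifts of $q\circ a$ with disjoint supports. For large $n$ their number exceeds $p+l$. Some unit combination of the corresponding coordinate vectors is then annihilated by $q(M)-q(A)$. Therefore

$$\kappa(X)E_j(\Lambda)^k\ge\|q(M)\|\ge\|q\circ a\|\ge\frac{\max_\Gamma|q|}{\sqrt{2ml+1}}\ge\frac{E_j(\Gamma)^k}{\sqrt n}.$$

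Rearranging gives

$$\frac{\kappa(X)E_j(\Lambda)}{\sqrt n\,E_j(\Gamma)}\ge n^{-1/k}\Bigl(\frac{\kappa_p}{\sqrt n}\Bigr)^{1-1/k}.$$

Since $n^{-1/k}\to1$, the first claim follows from Theorem 4.

Under (13), apply the maximum principle to $\zeta^{-j}q(a(\zeta))$, where now $q$ attains $E_j(\Gamma)$. For the feedback of Theorem 6 this gives $E_j(\Lambda)\le\exp(2jn^{-1/3})E_j(\Gamma)$ with probability tending to one. The second claim follows. $\square$

Assume (13) and $0\notin\overline\Omega$. Then $\|A^{-1}\|$ is bounded for large $n$, see [3]. For our feedback, $v^*A^{-1}b\to0$ in probability, so the limiting value of the extra factor in the bound for $A+bv^*$ tends to one. Moreover, $AMA^{-1}=A(I+bv^*A^{-1})$ has the same spectrum as $M$, and its scaling is larger by at most a bounded factor. Thus (3) itself attains the order $\sqrt n\,E_j(\Gamma)$, with $p=1$.

For the model problem, the best product is asymptotically $\Theta\sqrt n\,2^{-j}$, whereas $\|r_j\|\le2^{-j}\|b\|$. Optimal pole assignment therefore gives the rate $2^{-j}$, with a delay of about $\frac12\log_2n$ steps.

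## 5 Conclusions

For a Gaussian right-hand side and a banded Toeplitz matrix whose symbol winds around a point, feedback along $o(n/\log n)$ Krylov vectors cannot keep the scaling factor bounded. The right-hand side itself creates eigenvalues that well-conditioned feedback cannot move. Under (13), these eigenvalues determine the optimum for $A+bv^*$ to leading order, and a single small entry in $v$ attains it.

We have not proved a matching upper bound for other symbols with $|w|\le1$. When $\gamma>1$, the constant for $p\ge1$ is determined only within the factor $\gamma$. The extra factor in the bound for $A+bv^*$ was not included in the minimization.
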